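# Near-Tight Q-Error Bounds for Deterministic Per-Relation Synopses of Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bound on the q-error of all size estimates limits the cost of the chosen plan. We determine, up to polylogarithmic factors, which q-error can be guaranteed for joins by deterministic synopses built separately for each relation. The result covers every fixed connected natural join of distinct relations, cyclic or not. It allows any $\ell_p$ bounds ($p\ge1$) on single-column frequencies, including cardinalities and single-column keys.

For a budget of $s$ bits, a linear program yields a threshold $\theta$. (1) With $\tilde O(s)$ bits per relation, every result size $y$ can be estimated within $\varepsilon y+\tilde O(\theta)$. (2) With a small constant times $s$ bits, no synopsis can always tell an empty result from one of size $\Omega(\theta)$. The best guaranteed q-error is thus about $\sqrt{1+\theta}$.

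The general estimator is not efficient. Under bag semantics, with statistics on join columns, a join of weighted samples attains the same error. For acyclic joins with cardinality and multi-column degree constraints, we prove upper and lower bounds whose gap is only polynomial in the query size.

## 1. INTRODUCTION

An optimizer compares plans by the estimated sizes of their intermediate results. Moerkotte, Neumann and Steidl [16] showed what accurate estimates buy. Under their cost functions, if every estimate is within a factor $q$ of the truth, the chosen plan is within a factor $q^4$ of the optimum. They also built synopses that guarantee such a factor for selections on one attribute. Their cost bound needs the guarantee for all joins, however, and they left synopses for joins open. The missing piece is the answer to the following question.

**Q1** Given $s$ bits per relation, which q-error can be guaranteed for a join?

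If we keep only cardinalities and norms of single-column frequencies, tight bounds on the result size are known [2, 5]. For larger synopses, there are constructions [9] and lower bounds for particular joins [3, 13, 14]. We know of no earlier matching bounds for general queries.

Our answer is a threshold $\theta$, obtained by adding one variable and one constraint to the linear program of [2]. Results well above $\theta$ can be estimated with q-error close to 1. This leads to further questions.

**Q2a** Can another kind of synopsis lower the threshold, if we accept a larger q-error?

**Q2b** What does the threshold imply for plan costs?

**Q3a** Which synopsis attains it?

**Q3b** Estimation errors can grow exponentially with the number of joins [11]. Does preventing this take exponential space?

Section 2 defines $\theta$ and states the main theorem (Q1). Section 3 shows that no finite q-error helps (Q2a) and derives cost bounds (Q2b). Section 4 shows that a stratified sample, chosen without looking at the other relations, is optimal up to polylogarithmic factors (Q3a). It also shows that polynomial overhead suffices for acyclic joins (Q3b). Examples follow in Section 5 and related work in Section 6.

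All results are worst-case statements about estimates that must always be valid. They do not cover synopses built jointly from several relations, or sketches that may fail on each query with some probability.

## 2. DEFINING THE THRESHOLD

Let $Q$ be the natural join of $m\ge2$ distinct relations $R_g$. We call $g$ an *atom* and also write $g$ for its nonempty set of attributes. Let $V$ be the set of all attributes and $k=|V|$. Two attributes are *adjacent* if they share an atom, and we assume that $V$ is connected. An attribute is a *join attribute* if it lies in two or more atoms, and *private* otherwise.

Relations are sets of tuples over $[n]$, where $n\ge2$. Logarithms are binary, and $L=\lceil\log n\rceil$. We write $\tau_Y$ for the projection of a tuple $\tau$ onto $Y$, and $y$ for the result size.

Let $\deg_R(v,a)$ be the number of tuples of $R$ with value $a$ in column $v$. A *statistic* $(g,v,p,B)$, with $v\in g$, $1\le p\le\infty$ and $B\ge1$, asserts that
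$$\|\deg_{R_g}(v,\cdot)\|_p\le B .$$
For $p=1$ this bounds the cardinality, and for $p=\infty$ the largest frequency. Fix a finite set $\Sigma$ of statistics that contains a cardinality bound $N_g\le n$ for each atom. Relations and databases that satisfy $\Sigma$ are *legal*. Deleting tuples and renaming values preserve legality.

A *scheme* maps each legal relation to a *synopsis* and maps the $m$ synopses to an estimate $\hat y$. A synopsis has $b$ bits if it takes at most $2^b$ values. The maps are arbitrary deterministic functions and may depend on $Q$ and $\Sigma$.

Fix budgets $s_g\ge1$. Introduce a variable $\kappa\ge0$, and a variable $a_W\ge0$ for every nonempty connected set $W\subseteq V$. Put
$$h(Y)=\sum_{W\cap Y\ne\emptyset}a_W,\qquad h(Y|Z)=h(Y\cup Z)-h(Z).$$
Thus $h(Y|Z)$ is the weight of the sets that meet $Y$ and miss $Z$. For atoms $e\ne f$, the program $\mathrm{LP}(e,f)$ maximizes $h(V)$ subject to
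$$h(g|v)+\frac{h(v)+[g=e]\,\kappa}{p}\le\log B\quad\text{for all }(g,v,p,B)\in\Sigma, \tag{1}$$
$$\kappa+h(e)-h(e|f)\ge\log s_e. \tag{2}$$

The *threshold* $\theta$ is the largest value of $2^{h(V)}$ over all these programs, and $0$ if none is feasible. If all $s_g=1$, then (2) is vacuous and $\theta$ is the size bound of [2].

**THEOREM 2.1.** *For every query $Q$ as above there is a constant $c$ such that the following holds for all $n$, $\Sigma$, budgets $s_g$ and $0<\varepsilon\le1$, with $\Lambda=(2L/\varepsilon)^c$.*

*(a) Some scheme with synopses of at most $\Lambda s_g$ bits satisfies, on every legal database,*
$$y\le\hat y\le(1+\varepsilon)y+\Lambda\theta .$$

*(b) For every scheme with synopses of at most $s_g/c$ bits, there are two legal databases with the same synopses whose result sizes are $0$ and at least $\theta/c$.*

The q-error of an estimate $\hat x$ of $x>0$ is $\max(\hat x/x,\,x/\hat x)$ [16]. To allow empty results, we estimate $y+1$.

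**COROLLARY 2.2.** *Take $\varepsilon=1$. With $\Lambda s_g$ bits, q-error $\sqrt{2+\Lambda\theta}$ can be guaranteed. With $s_g/c$ bits, no q-error below $\sqrt{1+\theta/c}$ can be guaranteed.*

PROOF. By (a), $1\le(\hat y+1)/(y+1)\le2+\Lambda\theta$. Return $(\hat y+1)/\sqrt{2+\Lambda\theta}$. By (b), a single estimate must serve both for $1$ and for a number that is at least $1+\theta/c$. □

## 3. WHY θ?

### 3.1 No Synopsis Does Better

We hide one relation among many copies of itself. A second relation then selects a part on which the synopsis is ambiguous.

**LEMMA 3.1.** *Let $e\neq f$. Suppose that in some legal database the tuples of $R_e$ and $R_f$ are colored with $M$ colors so that*

- *the $e$-part and the $f$-part of each result tuple have the same color,*
- *each color has at least $y_0$ result tuples, and*
- *a union of $K$ renamed copies of $R_e$, no two sharing a value in any column, is legal.*

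*If the synopsis of $R_e$ has at most $KM/8$ bits, then two legal databases with the same synopses have result sizes $0$ and at least $My_0/8$. They differ only in $R_e$.*

PROOF. For $x\subseteq[K]\times[M]$, let $R_e(x)$ contain the tuples of copy $j$ and color $i$ for all $(j,i)\in x$. These relations are legal, and at least $2^{7KM/8}$ sets $x$ give the same synopsis. A Hamming ball of radius $KM/4$ has at most $2^{0.82KM}$ points. Hence two of these sets satisfy $|x\setminus x'|>KM/8$. For some $j$, more than $M/8$ colors $i$ have $(j,i)\in x\setminus x'$.

From the relations other than $R_e$, delete the tuples that occur in no result tuple of the given database. In $R_f$, keep only the colors just found. Then rename values as in copy $j$. Since $e$ has a join attribute, no other copy joins with these relations. The result is empty for $R_e(x')$ and has at least $My_0/8$ tuples for $R_e(x)$. □

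PROOF OF THEOREM 2.1(b). Assume $\theta>0$, and take a solution of some $\mathrm{LP}(e,f)$ that attains it. Put $n_W=\lfloor2^{a_W}\rfloor$ and $K=\lfloor2^\kappa\rfloor$.

Each vector $u\in\prod_W[n_W]$ defines a tuple over $V$ in which attribute $v$ has the value $(u_W)_{W\ni v}$. Let $R_g$ be the projection of these tuples onto $g$. In the join of the $R_g$, adjacent attributes of $W$ agree on $u_W$. As $W$ is connected, the join consists of exactly these $\prod_W n_W$ tuples.

Column $v$ of $R_g$ has at most $2^{h(v)}$ values, each of frequency at most $2^{h(g|v)}$. Taking $K$ disjoint copies multiplies an $\ell_p$ norm by $K^{1/p}$. By (1), the database and the union of $K$ copies of $R_e$ satisfy $\Sigma$. Their values fit into $[n]$ because $N_g\le n$.

Color a tuple by its coordinates $u_W$ for those $W$ that meet both $e$ and $f$. These sets have total weight $h(e)-h(e|f)$. All colors have equally many result tuples. We rounded at most $2^k$ numbers and lost at most a factor 2 on each. So the result size is at least $\theta/2^{2^k}$, and (2) gives $KM\ge s_e/2^{2^k}$. Lemma 3.1 proves the claim for any $c\ge8\cdot2^{2^k}$. □

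### 3.2 Cost Bounds Implied by θ

Consider plans without cross products. Each intermediate result $x$ is a connected subquery, with size $y_x$ and threshold $\theta_x$. The synopses of Section 4 serve all subqueries at once and contain the exact base cardinalities.

**COROLLARY 3.2.** *Let plan costs be nondecreasing in the sizes. Let $\mathcal P$ be optimal for the true sizes, and $\hat{\mathcal P}$ for the estimates of Theorem 2.1(a). Then the true cost of $\hat{\mathcal P}$ is at most the cost of $\mathcal P$ evaluated at the sizes $(1+\varepsilon)y_x+\Lambda\theta_x$.*

PROOF. We argue as in [16]. No size is underestimated, so the true cost of $\hat{\mathcal P}$ is at most its estimated cost. This is at most the estimated cost of $\mathcal P$. □

For example, let the cost be a polynomial of degree two with nonnegative coefficients, like the sort merge cost in [16]. If $y_x\ge\Lambda\theta_x/\varepsilon$ for the intermediate results of $\mathcal P$, then $\hat{\mathcal P}$ is within a factor $(1+2\varepsilon)^2$ of the optimum.

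The additive term cannot be dropped, even by an optimizer that computes no estimates. Take $R(A,B)\bowtie S(B,C)\bowtie T(C,E)$ with cardinality bounds $N\le n/3$ and budgets $s\le N$. Let a plan cost $N$ plus the size of its first join. Both two-way joins have $\theta=N^2/s$ (Section 5), so the corollary gives a cost ratio of $\tilde O(N/s)$.

Conversely, let the synopses have a small constant times $s$ bits. Section 3.1 gives relations $R,R'$ with the same synopsis, and $S_1$ with at most $N/2$ tuples, such that $|R\bowtie S_1|=\Omega(N^2/s)$ and $R'\bowtie S_1=\emptyset$. Choose $T,T',S_2$ symmetrically. Rename the $C$-values of $S_1$ and the $B$-values of $S_2$ so that they match nothing. The databases $(R,S_1\cup S_2,T')$ and $(R',S_1\cup S_2,T)$ have the same synopses, and each plan has cost ratio $\Omega(N/s)$ on one of them.

## 4. BEST SYNOPSES UNDER THE Q-ERROR

Section 4.1 constructs the synopsis, and Sections 4.2–4.4 prove Theorem 2.1(a). Sections 4.5 and 4.6 treat bags and acyclic queries. Section 4.7 explains the argument informally. Except in Section 4.6, constants may depend on $Q$.

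### 4.1 The Synopsis

Fix an atom $e$. A *test* $C$ is a predicate on tuples $t$ over $e$, written in a fixed language as a bit string of length $\mathrm{len}(C)\ge L$. The language has Boolean connectives, comparisons with constants, and two predicates on explicitly listed tables:

- $t$ joins with some tuple in the join of the tables;
- the product of the numbers that the tables assign to projections of $t$ is at least a given number. A missing entry counts as 0.

Numbers are at most $n^k$, so a table row costs $O(kL)$ bits. We write $P\cap C$ for the tuples of $P$ that satisfy $C$.

**LEMMA 4.1.** *Let $0<\rho,\eta\le1$, and let $S$ contain each tuple of $P$ independently with probability $\rho$. With probability at least $1-n^{-3}$, all tests $C$ satisfy*
$$\Big|\,|S\cap C|/\rho-|P\cap C|\,\Big|\le\eta|P\cap C|+\frac{12\,\mathrm{len}(C)}{\eta\rho}. \tag{3}$$

PROOF. Let $\mu=\rho|P\cap C|$ and $z=\eta\mu+12\,\mathrm{len}(C)/\eta$. By Bernstein's inequality, (3) fails with probability at most
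$$2\exp\Big(-\frac{z^2}{2\mu+2z/3}\Big)\le2\exp(-\eta z/3)\le2\exp(-4\,\mathrm{len}(C)).$$
Sum this over the at most $2^j$ tests of each length $j\ge L$. □

Call a sample *good* if it satisfies (3) for all tests. The test "true" shows that a good sample has $O(\rho|P|+L/\eta)$ tuples.

**Algorithm** (synopsis of a relation $R$ over $e$, with a small parameter $\gamma>0$).

1. Give each tuple $t$ the vector $(d_v)_{v\in e}$ of powers of two with $d_v\le\deg_R(v,t_v)<2d_v$. Tuples with the same vector form a *stratum*.
2. For a stratum with $N$ tuples, put $D=N/s_e$. Put $\rho=L/(\gamma^2D)$ if this is at most $\gamma$, and $\rho=1$ otherwise.
3. For each stratum, store its vector, $N$, and the lexicographically first good sample for $\eta=\gamma$. If $\rho=1$, store the whole stratum.

There are at most $(L+1)^k$ strata, and each stores $O(Ls_e/\gamma^3)$ tuples.

The analysis uses two properties of strata. First, call a relation $P$ over $e$ an *$N$-block* if $|P|\le N$ and there are numbers $d_v\ge1$ such that every statistic $(e,v,p,B)\in\Sigma$ satisfies
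$$\max_a\deg_P(v,a)\le2d_v,\qquad N^{1/p}d_v^{\,1-1/p}\le B .$$
A stratum $P$ with $N$ tuples of a legal relation $R$ is an $N$-block. This is clear for $p=\infty$. For finite $p$,
$$Nd_v^{\,p-1}\le\sum_{t\in P}\deg_R(v,t_v)^{p-1}\le B^p .$$

Second, call two $N$-blocks $P,P'$ *$\delta$-close* if every test $C$ that reads only join attributes satisfies
$$\big||P\cap C|-|P'\cap C|\big|\le\delta\Big(|(P\cup P')\cap C|+D\,\mathrm{len}(C)/L\Big), \tag{4}$$
where $D=N/s_e$. By (3), corresponding strata of two relations with the same synopsis are $24\gamma$-close.

### 4.2 From Distributions to Solutions of the Program

We write $H$ for entropy and $I$ for mutual information. We use the following result [2, Lemma 4.1]. Every random tuple $t$ of a relation $R$ satisfies
$$H(t\mid t_v)+H(t_v)/p\le\log\|\deg_R(v,\cdot)\|_p . \tag{5}$$
Put $\bar e=V\setminus e$.

**LEMMA 4.2.** *Let $\tau$ be a random tuple in the join of an $N$-block over $e$ with legal relations $R_g$, $g\ne e$. Let $X=(X_v)_{v\in\bar e}$, where $X_v$ is a function of $\tau_v$. If $H(\tau_e\mid\tau_f,X)\le\log(N/s_e)$ for some atom $f\ne e$, then*
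$$2^{H(\tau)}\le2^{\,k+I(X;\tau_e)}\,\theta .$$

PROOF. We construct a solution of $\mathrm{LP}(e,f)$. List random variables $Z_1,Z_2,\dots$ in four phases: the $X_v$, then the $\tau_v$ for $v\in f$, then the $\tau_v$ for $v\in e$, then all remaining $\tau_v$. Each $Z_i$ is a function of a single attribute $u_i$. Put
$$\iota_i(Y)=I(\tau_Y;Z_i\mid Z_1,\dots,Z_{i-1}).$$
This is monotone in $Y$. The chain rule gives $\sum_i\iota_i(Y)=H(\tau_Y)$ and $\sum_i\iota_i(u_i)=H(\tau)$.

For $0<\lambda\le\iota_i(u_i)$, let $W_{i,\lambda}$ be the connected component of $u_i$ in $\{v:\iota_i(v)\ge\lambda\}$. Let $a_W$ be the sum over $i$ of the measure of $\{\lambda:W_{i,\lambda}=W\}$. Then $h(V)=H(\tau)$.

If $v\in W_{i,\lambda}$, then $\lambda\le\iota_i(v)$. If $W_{i,\lambda}$ meets an atom $g$ but misses $v\in g$, then $v$ is adjacent to this component without belonging to it. In that case $\iota_i(v)<\lambda\le\iota_i(g)$. Summing over $i$ gives
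$$h(v)\le H(\tau_v),\qquad h(g|v)\le H(\tau_g\mid\tau_v)\quad\text{for all }v\in g. \tag{6}$$

We now decrease some weights, which preserves (6). First, drop the pairs $(i,\lambda)$ of phase one whose set meets $e$. They have $\lambda\le\iota_i(e)$, so their measure is at most $I(X;\tau_e)$. Second, for each $v$ that occurs in a statistic of $e$, we have $h(e|v)\le1+\log d_v$. Remove weight at most 1 to reach $h(e|v)\le\log d_v$. Afterwards,
$$h(V)\ge H(\tau)-I(X;\tau_e)-k .$$

The remaining sets of phase one miss $e$. The sets of phase two meet $f$. The sets of phase four miss $e$, since $\iota_i(e)=0$ there. So only phase three contributes to $h(e|f)$, and
$$h(e|f)\le H(\tau_e\mid\tau_f,X)\le\log(N/s_e).$$

By (6), $h(e)\le H(\tau_e)\le\log N$. Put $\kappa=\log N-h(e)\ge0$. Then (2) holds. For $g\ne e$, (1) follows from (5) and (6). For $g=e$, the left side of (1) is
$$(1-1/p)\,h(e|v)+(\log N)/p\le(1-1/p)\log d_v+(\log N)/p\le\log B .$$
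The solution is feasible, so $2^{h(V)}\le\theta$. □

### 4.3 Exchanging One Relation

Fix legal relations $R_g$ for $g\ne e$. For a tuple $t$ over $e$, let $w(t)$ be the size of the join of $\{t\}$ with these relations. Put $w(P)=\sum_{t\in P}w(t)$. The next lemma is the core of the proof.

**LEMMA 4.3.** *If $P,P'$ are $\delta$-close $N$-blocks and $0<\delta\le1$, then*
$$|w(P)-w(P')|\le O(L^k)\,\big(\delta\,w(P\cup P')+\delta^{-2k}\theta\big).$$

PROOF. Let $U=P\cup P'$, and let $J$ be the join of $U$ with the other relations. Then $|J|=w(U)$.

*Step 1: Grids.* For each $v\in\bar e$, independently choose a uniformly random injective code $[n]\to\{0,1\}^L$.

A *grid* $G$ consists of a set $A\subseteq\bar e$ and depths $\ell_v\in\{0,\dots,L-1\}$ for $v\in A$. We put $\ell_v=0$ outside $A$ and $\ell(Y)=\sum_{v\in Y}\ell_v$. There are at most $(L+1)^k$ grids. In a given grid, let $X_v(\tau)$ be the first $\ell_v$ bits of the code of $\tau_v$. We call $X(\tau)=(X_v(\tau))_{v\in\bar e}$ the *cell* of $\tau$. Tuples of $J$ with the same $e$-part and the same cell form a *bundle*.

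For nonempty $Y\subseteq\bar e$, let $b_Y(\tau)$ count the tuples of $J$ that agree with $\tau$ outside $Y$. Say that $\tau$ has a *$Y$-collision* if its bundle contains a tuple that differs from $\tau$ exactly on $Y$. This has probability at most $b_Y(\tau)2^{-\ell(Y)}$.

Call $\tau$ *unlucky* in $G$ if it has a $Y$-collision for some $Y$ with $2^{\ell(Y)}>b_Y(\tau)/\delta$. This has probability at most $2^k\delta$. We can therefore fix codes for which the number of unlucky pairs $(\tau,G)$ is $O(L^k\delta|J|)$.

*Step 2: A counting identity.* The *next bit* of $\tau$ at $v\in A$ is bit $\ell_v+1$ of the code of $\tau_v$. For a subset $\mathcal B$ of a bundle and $Y\subseteq A$, let $\nu_Y(\mathcal B)$ be the number of distinct vectors of next bits on $Y$ that occur in $\mathcal B$. In particular, $\nu_\emptyset(\mathcal B)=[\mathcal B\ne\emptyset]$. Define
$$\Phi_G(\mathcal B)=\sum_{Y\subseteq A}(-1)^{|A\setminus Y|}\,\nu_Y(\mathcal B).$$
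Then $|\Phi_G|\le3^k$. If $\mathcal B$ is constant in some attribute $v\in A$, the terms with and without $v$ cancel, and $\Phi_G(\mathcal B)=0$. We claim that every $t\in U$ satisfies
$$w(t)=\sum_G\ \sum_{\mathcal B}\Phi_G(\mathcal B), \tag{7}$$
where $\mathcal B$ ranges over the bundles of $G$ with $e$-part $t$.

For $j\in\{0,\dots,L\}^{\bar e}$, let $\psi(j)$ count the distinct vectors of code prefixes of lengths $j$ among the tuples of $J$ with $e$-part $t$. The inner sum in (7) is
$$\sum_{Y\subseteq A}(-1)^{|A\setminus Y|}\psi(\ell+\mathbf 1_Y),$$
the mixed forward difference of $\psi$ at $\ell$ in the coordinates $A$. In each coordinate, the value at $L$ is the value at $0$ plus the differences at $0,\dots,L-1$. The sum over all grids therefore telescopes to $\psi(L,\dots,L)=w(t)$.

*Step 3: Popular tuples.* Fix a grid. For a cell $z$ and an atom $f\ne e$, let $T_f(z)$ contain those tuples of $R_f$ that are the $f$-part of more than $D$ tuples of $J$ in cell $z$. Then
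$$\sum_z|T_f(z)|\le|J|/D. \tag{8}$$
Call $\tau\in J$ *popular* if $\tau_f\in T_f(X(\tau))$ for all $f\ne e$. Let $\mathcal B^\circ$ be the set of popular tuples of a bundle $\mathcal B$. Define $w^\circ(t)$ as the right side of (7) with $\mathcal B^\circ$ in place of $\mathcal B$.

A cell with an empty table has no popular tuple, so we ignore it. For any other cell $z$, a set $Y\subseteq A$ and $\beta\in\{0,1\}^Y$, delete from the tables $T_f(z)$ the rows whose next bits contradict $\beta$. Let $C_{z,Y,\beta}$ test whether $t$ joins with some tuple in the join of the remaining tables. This test reads only join attributes and has length $O(L\sum_f|T_f(z)|)$.

Every attribute of $\bar e$ lies in an atom $f\neq e$, so the tables enforce both the cell and the next bits. Hence $t\in U$ passes the test exactly if it is the $e$-part of a popular tuple with cell $z$ and next bits $\beta$. On $U$, we thus have
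$$w^\circ(t)=\sum_{G,z,Y,\beta}(-1)^{|A\setminus Y|}\,[\,t\text{ passes }C_{z,Y,\beta}\,].$$
For fixed $G$ and $Y$, the numbers $|U\cap C_{z,Y,\beta}|$ sum to at most $|J|$. By (8), the numbers $D\,\mathrm{len}(C_{z,Y,\beta})/L$ sum to $O(|J|)$. Now (4) gives
$$|w^\circ(P)-w^\circ(P')|=O(L^k\delta|J|). \tag{9}$$

*Step 4: The remaining tuples.* It remains to count the bundles with $\Phi_G(\mathcal B)\ne\Phi_G(\mathcal B^\circ)$. Each contributes $O(1)$ to $\sum_{t\in U}|w(t)-w^\circ(t)|$. Such a bundle contains an unpopular tuple. It is also nonconstant in every $v\in A$, since otherwise both values are zero. Over all grids, $O(L^k\delta|J|)$ of these bundles contain an unlucky tuple.

Fix $G$, and pick one unpopular tuple $\tau$ from each such bundle that has no unlucky tuple. Assign to $\tau$ a *type* consisting of

- a block, $P$ or $P'$, that contains $\tau_e$;
- an atom $f\ne e$ with $\tau_f\notin T_f(X(\tau))$;
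- for each $v\in A$, a set $Y_v\ni v$ such that $\tau$ has a $Y_v$-collision.

There are $O(1)$ types. Let $J'$ be the set of picked tuples of one type. We show that $|J'|>\delta|J|$ implies $|J'|\le2^k\delta^{-2k}\theta$. Summing over types and grids and adding (9) then proves the lemma.

Let $\tau$ be uniform on $J'$, and put $\mu=\log(1/\delta)$. For $Y\subseteq\bar e$, define
$$F(Y)=\ell(Y)-H(\tau_Y\mid\tau_{V\setminus Y})=\ell(Y)+H(\tau_{V\setminus Y})-H(\tau).$$
This function is submodular. We picked one tuple per bundle, so $\tau_e$ and $X$ determine $\tau$. In particular, $\tau_{V\setminus Y}$ and $\ell(Y)$ further bits determine $\tau$, which gives $F\ge0$. Hence $F$ is subadditive.

Let $b'_Y$ be defined like $b_Y$, but within $J'$. Then $H(\tau_Y\mid\tau_{V\setminus Y})=\mathbb E\log b'_Y(\tau)$. Grouping tuples by their projection onto $V\setminus Y$ shows that
$$\mathbb E\,[\,b_Y(\tau)/b'_Y(\tau)\,]\le|J|/|J'|\le1/\delta .$$
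By Jensen's inequality, $\mathbb E\log b_Y(\tau)\le H(\tau_Y\mid\tau_{V\setminus Y})+\mu$. No tuple of $J'$ is unlucky, so $\ell(Y_v)\le\log b_{Y_v}(\tau)+\mu$ on all of $J'$. It follows that $F(Y_v)\le2\mu$.

The set $Z=\bigcup_{v\in A}Y_v$ contains $A$ and has $F(Z)\le2k\mu$. Therefore
$$H(X)\le\ell(Z)\le H(\tau_Z\mid\tau_{V\setminus Z})+2k\mu\le H(\tau\mid\tau_e)+2k\mu=H(X\mid\tau_e)+2k\mu .$$
So $I(X;\tau_e)\le2k\mu$. By the choice of $f$, at most $D$ tuples of $J'$ share both $\tau_f$ and $X$. Thus $H(\tau_e\mid\tau_f,X)\le\log D$, and Lemma 4.2 gives $|J'|\le2^k\delta^{-2k}\theta$. □

### 4.4 The Estimator

**LEMMA 4.4.** *Let $0<\varepsilon\le1$, $\alpha=\varepsilon/(8m)$ and $\xi\ge0$. If $y_0,\dots,y_m\ge0$ satisfy $|y_i-y_{i-1}|\le\alpha(y_i+y_{i-1})+\xi$ for all $i$, then $y_m\le(1+\varepsilon)y_0+4m\xi$.*

PROOF. Put $\Theta=\xi/(2\alpha)$. The assumption gives $(1-\alpha)(y_i+\Theta)\le(1+\alpha)(y_{i-1}+\Theta)$. Moreover, $\big(\frac{1+\alpha}{1-\alpha}\big)^m\le\exp(3\varepsilon/8)\le1+\varepsilon$ and $\varepsilon\Theta=4m\xi$. □

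PROOF OF THEOREM 2.1(a). Let $\hat y$ be the largest result size of a legal database with the given synopses. Clearly $y\le\hat y$.

Pass from the true database to the maximizing one by exchanging one relation at a time. All intermediate databases are legal. Apply Lemma 4.3 with $\delta=24\gamma$ to each pair of corresponding strata. Consecutive result sizes then satisfy
$$|y_i-y_{i-1}|\le O(L^k\gamma)(y_i+y_{i-1})+O(L^{2k}\gamma^{-2k})\,\theta .$$
Choose $\gamma$ as a small constant times $\varepsilon/L^k$, and apply Lemma 4.4. The space overhead and the factor in front of $\theta$ are both $(2L/\varepsilon)^{O(1)}$. □

**Remark.** The synopsis depends on the query only through $\gamma$, and not at all on $\Sigma$. The upper bound extends to self-joins by treating each occurrence as a separate relation. It also extends to selections by a fixed Boolean combination $\sigma$ of comparisons whose constants arrive at query time. Indeed, $\sigma(P)$ and $\sigma(P')$ are $N$-blocks, and they are $O(\gamma)$-close because $\mathrm{len}(C\wedge\sigma)=O(\mathrm{len}(C))$.

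### 4.5 An Efficient Estimator for Bags

The estimator above searches through all databases. This is unnecessary for bags, which we model by a private row identifier in each relation.

**THEOREM 4.5.** *Suppose that every atom has a private attribute and that $\Sigma$ refers only to join attributes. Discard each stratum with $\rho<1$ and $2d_v\le D$ for some join attribute $v$. Let $\hat y$ be the weighted size of the join of the remaining samples, where each sampled tuple has weight $1/\rho$. If $\gamma$ is a small constant times $\varepsilon/L^k$, then every choice of good samples gives*
$$|\hat y-y|\le\varepsilon y+\Lambda\theta .$$

Random samples can be drawn in nearly linear time. By Lemma 4.1, all of them are good with probability at least $1-m/n^2$.

PROOF. We view relations as bags over their join attributes. Form $\tilde R$ from $R$ as follows. Drop the discarded strata and keep those with $\rho=1$. Replace every other stratum $P$ by the bag $\tilde P$ with $\lfloor(1-c_1\gamma)/\rho\rfloor$ copies of each sampled tuple, where $c_1$ is a large constant. Since $\rho\le\gamma$, this multiplicity is $(1-O(\gamma))/\rho$.

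Apply (3) to the tests "true" and "$v=a$", and use $D\le N$ and $D<2d_v$. This gives $|\tilde P|\le N$ and $\deg_{\tilde P}(v,a)\le2d_v$ for join attributes $v$. So $\tilde P$ is an $N$-block, and by (3) it is $O(\gamma)$-close to $P$. For values $a$ that occur in $P$, the same tests give
$$\deg_{\tilde P}(v,a)\le\deg_P(v,a)+O(\gamma)\deg_R(v,a).$$
Summing over strata yields $\deg_{\tilde R}\le2\deg_R$ on all join columns.

Hence $\tilde R$ splits into $k+1$ legal relations. To see this, insert its tuples greedily, giving each part capacity $\deg_R(v,a)$ for value $a$ in join column $v$. Each column blocks at most one part.

Now replace the relations $R_g$ by $\tilde R_g$ one at a time. Join sizes are additive over the parts, so we can apply the lemmas to each of the at most $(k+1)^m$ combinations of parts. Lemma 4.3 covers the exchange of $P$ and $\tilde P$. A discarded stratum contributes at most $2^k\theta$ result tuples per combination. This follows from Lemma 4.2, with $\tau$ uniform on these tuples, $X$ constant, and $f\neq e$ an atom containing $v$.

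Lemma 4.4, applied in both directions with $\varepsilon/3$, shows that the final result size $\tilde y$ is within $\varepsilon y/3+(2L/\varepsilon)^{O(1)}\theta$ of $y$. Finally, $\tilde y\le\hat y\le(1+O(\gamma))\tilde y$. □

### 4.6 Error Propagation in Acyclic Queries

The exponent in $\Lambda$ grows with the query. For acyclic queries, that is, queries with a join tree, a polynomial overhead suffices. In this subsection all constants are absolute.

We also change the statistics. A relation $R_g$ is now legal if $|R_g|\le N_g\le n$ and it satisfies given constraints of the form "each value of $Y$ occurs with at most $B$ values of $Z$", where $Y,Z\subseteq g$ and $Y\ne\emptyset$. This includes composite keys and functional dependencies.

Let $\theta^*$ be the largest result size of a legal database in which, for some $e\ne f$, each value of $e\cap f$ occurs in at most $N_e/s_e$ tuples of $R_e$.

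**THEOREM 4.6.** *Let $Q$ be connected and acyclic, with legality as just defined, and let $0<\varepsilon\le1$.*

*(a) Synopses of $O(m^3k^2L^2\varepsilon^{-2}s_g)$ bits suffice to guarantee $y\le\hat y\le(1+\varepsilon)y+8m^2\theta^*$.*

*(b) With at most $s_g/16$ bits, two legal databases with the same synopses have result sizes $0$ and at least $\theta^*/(8(1+\ln n))$.*

PROOF. (a) Put $D=N_e/s_e$, $\eta=\varepsilon/(24m)$ and $\rho=\min\{1,\,c_2mkL/(\eta^2D)\}$, for a large constant $c_2$. Store one good sample of the whole relation, or the relation itself if $\rho=1$. This has the stated size.

Let $R\ne R'$ be legal relations with the same sample, and let $U=R\cup R'$. Fix the other relations. The join tree gives a factorization
$$w(t)=\prod_f w_f(t_{e\cap f})$$
over the neighbors $f$ of $e$, with integers $w_f\le n^k$.

For each integer $\lambda\ge1$, let $U_\lambda=\{t\in U:w(t)\ge\lambda\}$. For each neighbor $f$, list the values of $e\cap f$ that occur more than $D$ times in $U_\lambda$, together with $w_f$. Let $C_\lambda$ test whether the product of the listed numbers is at least $\lambda$. Then $U\cap C_\lambda\subseteq U_\lambda$. Either some list is empty and no tuple passes, or $\mathrm{len}(C_\lambda)=O(mkL|U_\lambda|/D)$. In both cases, using (3) in the second,
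$$\big||R\cap C_\lambda|-|R'\cap C_\lambda|\big|\le3\eta|U_\lambda| .$$

For each value of $e\cap f$, take its $\lfloor D\rfloor$ tuples of largest weight in $U$, or all of them if there are fewer. Let $U^f$ be the set of these tuples. Every tuple of $U_\lambda$ that fails $C_\lambda$ lies in some $U^f$. By the definition of $\theta^*$, both $w(U^f\cap R)$ and $w(U^f\cap R')$ are at most $\theta^*$. Since $w(R)=\sum_\lambda|R\cap U_\lambda|$, and likewise for $R'$, summing over $\lambda$ gives
$$|w(R)-w(R')|\le3\eta\,(w(R)+w(R'))+2m\theta^* .$$
Use the estimator of Section 4.4 and Lemma 4.4.

(b) Take a database and a pair $e,f$ that attain $\theta^*>0$. Sort the at most $n$ values of $e\cap f$ in $R_e$ by their numbers of result tuples, $y_1\ge y_2\ge\cdots$. By the harmonic sum, some $M$ has $My_M\ge\theta^*/(1+\ln n)$. Keep only the first $M$ values in $R_e$ and $R_f$, and use them as colors.

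Put $K=\max\{1,\lfloor s_e/M\rfloor\}$, so that $KM\ge s_e/2$. If $K>1$, then $K$ copies of $R_e$ have at most $KM\cdot N_e/s_e\le N_e$ tuples. Disjoint copies preserve the other constraints. Lemma 3.1 applies, since its proof uses only that deletion and renaming preserve legality. □

### 4.7 Intuition behind the Proof

A good sample answers every question whose description is short compared with its answer. The rest of the query is such a question, and its description consists of the other relations. If each of their tuples meets many tuples of $R_e$, the description is short enough. If each tuple of some $R_f$ meets only a few, then $R_f$ can inspect $R_e$ in more detail than $s_e$ bits can record. Constraint (2) describes this second case.

In a cyclic query, $w$ need not factor, and different tuples of $R_e$ can have very differently shaped sets of extensions. Identity (7) counts the extensions at all resolutions at once. The contributions cancel except where extensions are just being separated. At those resolutions, the cell reveals little about the tuple of $R_e$. Lemma 4.2 then turns any large error into a solution of the program, and hence into an instance that is hard for every synopsis.

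## 5. EXAMPLES

Let all relations be binary, with cardinality bound $N$ and budget $1\le s\le N$.

| Query | Further statistics | Size bound ($s=1$) | Threshold $\theta$ |
|---|---|---|---|
| chain of 2 relations | none | $N^2$ | $N^2/s$ |
| chain of 3 relations | none | $N^2$ | $N^2$ |
| chain of $m$ relations | all frequencies $\le\Delta\le\sqrt N$ | $N\Delta^{m-1}$ | $N\Delta^{m-2}\min(\Delta,N/s)$ |
| clique on $k\ge3$ attributes | none | $N^{k/2}$ | $N^{(k-1)/2}\min(\sqrt N,N/s)$ |

The threshold never exceeds the size bound. Moreover, (1) and (2) imply $h(e|f)\le\log(N/s)$. For the first and third rows, combine this with $h(V)=h(f)+h(e|f)+h(V|e\cup f)$. For the clique, use $h(V)\le h(V\setminus\{v\})+h(e|f)$ with $v\in e\setminus f$.

The following weights attain the stated values, with $\kappa=\log N-h(e)$ and $f$ adjacent to $e$.

- **Two relations.** The private attribute of $e$ gets $\log(N/s)$, and that of $f$ gets $\log N$.
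- **Three relations.** Here $e$ is the middle relation, and both end attributes get $\log N$.
- **Bounded frequencies.** Here $e$ is the first relation. The first attribute gets $\log\min(\Delta,N/s)$, every other attribute gets $\log\Delta$, and $V$ gets $\log(N/\Delta^2)$.
- **Clique.** The attribute in $e\setminus f$ gets $\log\min(\sqrt N,N/s)$, and every other attribute gets $\frac12\log N$.

Space pays off very differently in these cases. For two relations, it helps from the start. For cliques, the worst-case guarantee improves only beyond about $\sqrt N$ bits. For a chain of three relations without frequency bounds, no synopsis of sublinear size improves it by more than a constant factor.

## 6. RELATED WORK

The q-error and its connection to plan costs come from [16]. Moerkotte et al. [15] combine it with a threshold in histograms on one attribute.

Kaushik et al. [13] study synopses through their space complexity and show limitations for joins. Alon et al. [3] give a lower bound and a matching sampling scheme for two relations, in line with the first row of our table. Liu and Wang [14] extend such lower bounds to more tables. Kallaugher, Kapralov and Price [12] determine the randomized sketching complexity of subgraph counting in graphs of bounded degree. Nelson, Nguyen and Woodruff [17] study deterministic linear sketches for inner products.

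Guaranteed size bounds were developed in [5] and extended to $\ell_p$ statistics by Abo Khamis et al. [2], the closest earlier work. Those bounds are tight given the statistics. They do not say how much an arbitrary further $s$ bits can help. Particular ways of using more space appear in [9, 10], and guaranteed lower bounds in [18]. The shared partitions of [10] are chosen from several relations and lie outside our model.

Several of our tools are borrowed. Inequality (5), the partition by frequencies and the product instances of Section 3.1 follow [2]. Replacing an entropy function by a combination of step functions is due to [1]. Lemma 4.2 is a version of this idea that also controls $h(e|f)$. Lemma 4.1 is an Occam bound [7], and an additive error that scales with the size of a test is familiar from graph sparsification [6]. Lemma 3.1 combines the coding argument for deterministic streams [4] with the selection of one copy among many [8]. To our knowledge, the threshold program, Lemma 4.3 and the resulting matching bounds are new.

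## 7. CONCLUSION

For deterministic per-relation synopses and single-column $\ell_p$ statistics, one threshold determines the attainable q-error of every fixed connected join, up to polylogarithmic factors. Well above it, a stratified sample gives q-error close to 1. Below a constant fraction of it, some result cannot be told from an empty one.

Three problems remain open. We have no efficient estimator for general queries under set semantics. Our statistics include neither distinct counts nor, for cyclic queries, multi-column constraints. Finally, the proof uses that the result size is additive in each relation, so it does not cover projections that remove duplicates.
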